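# Exact rate trade-offs for the entropic inertial iteratively regularized extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman inertial regularized extragradient method of Chen, Hori and Fukuda for monotone Lipschitz bilevel variational inequalities. Its feasibility and optimality rates, $\mathcal O(k^{-b})$ and $\mathcal O(k^{-(1-b)})$, require a finite Bregman diameter. This excludes the Kullback–Leibler divergence on the simplex, and we determine what holds in that case. We allow any prescribed nonincreasing regularization schedule, stepsizes bounded above and away from zero, inertia eventually bounded away from one, and any output in the convex hull of the intermediate iterates. On a simplex with at least eight vertices, worst-case rates $\mathcal O(k^{-p})$ for feasibility and $\mathcal O(k^{-q})$ for optimality are attainable exactly when $p\le p^*(q)$ and $(p,q)\ne(1/2,1/2)$. Here $p^*(q)$ is $1-2\sqrt q+2q$ for $q\le1/4$, $1/2$ for $1/4\le q\le1/2$, and $1-q$ for $q\ge1/2$. With sixteen vertices, polynomially decaying regularization, a constant stepsize and vanishing inertia, the usual ergodic mean can even fail to approach the solution set.

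## 1 Introduction

Let $F$ and $H$ be monotone Lipschitz operators on a compact convex set $X\subset\mathbb R^n$. The bilevel variational inequality problem is to

$$\text{find } x\in Q \text{ such that } \langle H(x),z-x\rangle\ge0 \text{ for all } z\in Q, \tag{1}$$

where

$$Q:=\{x\in X \mid \langle F(x),y-x\rangle\ge 0 \text{ for all } y\in X\}.$$

In equilibrium selection, $Q$ is the set of equilibria of a game and $H$ is the selection criterion.

Iterative regularization takes one step for the operator $F+\eta_kH$ at iteration $k$. For $\eta_k=\eta_0(k+1)^{-b}$ with $0<b<1$, Samadi and Yousefian (2025) showed that the ergodic mean of the Euclidean extragradient method has feasibility gap $\mathcal O(k^{-b})$ and optimality gap at most $\mathcal O(k^{-(1-b)})$. Alves et al. (2025) added inertia. Chen et al. (2026) obtained the same exponents for a Bregman method with inertia in the dual space, called **IneIREG-Bregman**. Under geometric conditions on the lower level, Dvurechensky et al. (2026) analyzed a variance-reduced Bregman method. Boţ et al. (2026), also under such a condition, bounded the optimality gap of $\eta$-weighted averages in Hilbert space.

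The main non-Euclidean example of Chen et al. (2026) is the Kullback–Leibler (KL) divergence on the simplex. However, their Theorem 8 and Corollary 9 contain the Bregman diameter of $X$, which is infinite in this example. We ask whether the rates survive, possibly with another schedule, another inertial rule or another way of averaging.

Unbounded divergences are known to cause difficulties elsewhere. Orabona and Pál (2018) showed that entropic mirror descent with decreasing stepsizes can have linear regret against adversarial losses. Fang et al. (2020) corrected this by a stabilization step; see Hsieh et al. (2021) for games. Closest to our work, Cai et al. (2024) proved that optimistic multiplicative weights has no game-independent last-iterate rate. We borrow their mechanism, in which a coordinate is driven toward the boundary quickly and released slowly. In their single-level games, averaging still gives the usual rate. We show that in the bilevel problem there is a polynomial loss that no averaging removes.

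**Main contributions.** All results concern the KL divergence on the simplex, under Assumption 1 below.

- **A sharp bound for every schedule.** For $n\ge8$, Theorem 5 gives matching upper and lower bounds for the best convex combination of the intermediate iterates. The lower bound uses affine operators. The upper bound uses the capped weights $\min\{\eta_j,\theta\}$ and no inertia.

- **The exact set of rates.** Define
$$p^*(q):=\begin{cases}1-2\sqrt q+2q, & 0<q\le 1/4,\\ 1/2, & 1/4\le q\le 1/2,\\ 1-q, & q\ge 1/2.\end{cases}\tag{2}$$
For $n\ge 8$, a feasibility exponent $p$ and an optimality exponent $q$ are attainable in the worst case, with one schedule for all $k$, exactly when $p\le p^*(q)$ and $(p,q)\ne(1/2,1/2)$ (Theorem 7). Thus every pair $(b,1-b)$ with $b\ge1/2$ is lost. For example, $q=1/4$ permits only $p=1/2$, rather than $3/4$. The bound $p\le p^*(q)$ holds even if the constants may depend on the instance.

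- **Nonconvergence of the ergodic mean.** For $n\ge16$, $\eta_k=\eta_0(k+1)^{-b}$, a constant stepsize and vanishing inertia, we construct a smooth instance on which the ergodic mean has a cluster point at total variation distance at least $b(1-b)^{(1-b)/b}$ from the solution set. Without inertia, this constant is sharp (Theorem 9).

These results do not contradict Chen et al. (2026), whose bounds are infinite here. They are limits of the method, and are not oracle lower bounds. Indeed, the stabilization of Fang et al. (2020) restores the original exponents (Proposition 8).

**Organization of the paper.** Section 2 fixes notation. Section 3 states the algorithm and describes it in dual coordinates. Section 4 determines the attainable rates, Section 5 gives the nonconvergence example, and Section 6 concludes.

## 2 General notation and preliminaries

From now on, $X:=\{x\in\mathbb R^n_+\mid\sum_i x_i=1\}$ and $D(x,y):=\sum_i x_i\ln(x_i/y_i)$. Products, powers and scalar functions act on vectors coordinatewise, and $\propto$ denotes normalization to $X$. We write $\operatorname{logit}r:=\ln(r/(1-r))$, $r_+:=\max\{r,0\}$ and $\Delta\zeta_j:=\zeta_{j+1}-\zeta_j$.

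An *instance* is a pair $(F,H)$ of monotone operators on $X$ that are $1$-Lipschitz in the Euclidean norm and satisfy $\sup_X\|H\|\le1$. Any monotone Lipschitz pair becomes an instance after scaling. The solution set of (1) is denoted by $X^*$. The feasibility and optimality gaps are

$$\operatorname{Gap}_F(z):=\sup_{x\in X}\langle F(x),z-x\rangle,\qquad \operatorname{Gap}_H(z):=\sup_{x\in Q}\langle H(x),z-x\rangle .$$

Both are continuous. By Minty's lemma, $Q$ is closed and convex, and a point $z\in X$ belongs to $X^*$ if and only if both gaps are nonpositive at $z$ (Facchinei and Pang 2003, Section 2.3).

We use the standard one-step estimate, which applies because $D(x,y)\ge\frac12\|x-y\|^2$ on $X$.

**Lemma 1** (Nemirovski 2004; Chen et al. 2026, Proposition 6). *Let $G$ be $L$-Lipschitz on $X$, let $0<\lambda\le1/L$, and let $w\in X$ have positive coordinates. If $y\propto we^{-\lambda G(w)}$ and $x^+\propto we^{-\lambda G(y)}$, then*

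$$\lambda\langle G(y),y-x\rangle\le D(x,w)-D(x,x^+)\quad\text{for all }x\in X.$$

## 3 The algorithm and its dual description

Put $G_k:=F+\eta_kH$. With the KL divergence and auxiliary set $\Omega=X$, IneIREG-Bregman takes the following form.

> **Algorithm 1.** Choose $x_{-1}=x_0\in X$ with positive coordinates. For $k=0,1,\dots$, compute
> $$w_k\propto x_k(x_k/x_{k-1})^{\alpha_k},\qquad y_k\propto w_ke^{-\lambda_kG_k(w_k)},\qquad x_{k+1}\propto w_ke^{-\lambda_kG_k(y_k)}.$$

We fix $n$, $x_0$, constants $0<\underline\lambda\le\overline\lambda\le1/2$ and $\overline\alpha\in(0,1)$, and an integer $k_0\ge0$. We call these the *fixed data*.

**Assumption 1.**

- (a) The *schedule* $1\ge\eta_0\ge\eta_1\ge\dots>0$ is prescribed independently of the instance.
- (b) $\lambda_k\in[\underline\lambda,\overline\lambda]$ for all $k$.
- (c) $\alpha_k\in[0,1]$ for all $k$, and $\alpha_k\le\overline\alpha$ for $k\ge k_0$.

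A *run* is an execution of Algorithm 1 satisfying Assumption 1. The parameters $\lambda_k$ and $\alpha_k$ may depend on the instance in any way. Assumption 4(b) of Chen et al. (2026) implies $\alpha_k\le\eta_k/\eta_0$. So for every nonconstant schedule, (c) covers all their inertial rules, with suitable $\overline\alpha$ and $k_0$. We write

$$S_k:=\sum_{j<k}\eta_j,\qquad Y_k:=\operatorname{conv}\{y_0,\dots,y_{k-1}\},\qquad R:=\max_{x\in X}D(x,x_0).$$

For the uniform starting point, $R=\ln n$.

Our examples are easier to describe on a cube. A *model* is a pair $(f,h)$ of monotone Lipschitz operators on $[0,1]^d$. We denote its lower-level solution set by $Q_\square$ and its two gap functions by $g_f$ and $g_h$.

Suppose $n\ge2^d$, and let $A\in\{0,1\}^{d\times n}$ have every vertex of the cube among its columns. The *lift* of the model is

$$F(x):=\tau A^\top f(Ax),\qquad H(x):=\tau A^\top h(Ax),$$

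where $\tau>0$ is small enough to make $(F,H)$ an instance. We have $AX=[0,1]^d$ and $\langle F(x),z-x\rangle=\tau\langle f(Ax),Az-Ax\rangle$, and likewise for $H$. Hence $Q$ and $X^*$ are the preimages of the corresponding sets of the model, and

$$\operatorname{Gap}_F(z)=\tau g_f(Az),\qquad \operatorname{Gap}_H(z)=\tau g_h(Az).\tag{3}$$

The next lemma contains everything that the lower bounds use about the algorithm.

**Lemma 2.** *There are constants $0<\underline a\le\overline a$ and $B>0$ with the following property. For every run on the lift of a model, put $\xi_k:=Ay_k$. Then there are $a_j\in[\underline a,\overline a]$ such that the vectors*

$$\zeta_k:=-\sum_{j<k}a_j\bigl(f(\xi_j)+\eta_jh(\xi_j)\bigr)$$

*satisfy*

$$\|\operatorname{logit}\xi_k-\zeta_k\|_\infty\le B,\qquad\|\Delta\zeta_k\|_\infty\le B\qquad\text{for all }k\ge0.$$

*The numbers $\tau,\underline a,\overline a,B$ can be chosen to depend only on the fixed data and on a bound for the supremum norms and Lipschitz constants of $f$ and $h$. If $\lambda_k\equiv\lambda$ and $\alpha_k\to0$, then $a_j\to\tau\lambda$.*

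*Proof.* Put $\Phi_j:=f+\eta_jh$ and $z_{-1}=z_0=0$, and define

$$z_{k+1}:=z_k+\alpha_k(z_k-z_{k-1})-\tau\lambda_k\Phi_k(\xi_k).$$

By induction, $x_k\propto x_0\exp(A^\top z_k)$. Also $y_k\propto x_0\exp(A^\top z_k')$, where $z_k'-z_{k+1}=\tau\lambda_k(\Phi_k(\xi_k)-\Phi_k(Aw_k))$ is bounded.

Let $P_{j,l}:=\alpha_{j+1}\cdots\alpha_l$ and $P_{j,j}:=1$, so that $P_{j,l}\le\overline\alpha^{\,l-j-k_0}$. Set $a_j:=\tau\lambda_j\sum_{l\ge j}P_{j,l}$. These numbers have the stated bounds and limit, and consequently $\Delta\zeta_k$ is bounded. Solving the recursion gives

$$z_k=-\tau\sum_{j<k}\lambda_j\Phi_j(\xi_j)\sum_{l=j}^{k-1}P_{j,l},\qquad z_k-\zeta_k=\tau\sum_{j<k}\lambda_j\Phi_j(\xi_j)\sum_{l\ge k}P_{j,l}.$$

The last expression is bounded by a double geometric series. Thus $z_k'-\zeta_k$ is bounded.

For a vertex $\sigma$ of the cube, let $\mu_\sigma>0$ be the total $x_0$-mass of the columns of $A$ equal to $\sigma$. Then

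$$\frac{\xi_{k,i}}{1-\xi_{k,i}}=\frac{\sum_{\sigma:\sigma_i=1}\mu_\sigma e^{\langle\sigma,z_k'\rangle}}{\sum_{\sigma:\sigma_i=0}\mu_\sigma e^{\langle\sigma,z_k'\rangle}} .$$

Pairing the vertices that differ only in coordinate $i$ gives $|\operatorname{logit}\xi_{k,i}-z'_{k,i}|\le\ln(\max_\sigma\mu_\sigma/\min_\sigma\mu_\sigma)$. ∎

If $u$ is a coordinate of the cube, $u_k$ and $\zeta_k^u$ denote the corresponding coordinates of $\xi_k$ and $\zeta_k$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on an iteration index or a scale index. Unless stated otherwise, they may depend on the schedule, the model and the run.

**Lemma 3.** *In the setting of Lemma 2, the following hold.*

*(a) Suppose that $\Delta\zeta^u_j\ge a_j(\eta_j-\phi(u_j))$ for all $j$, with $\phi$ nondecreasing. If $0<r\le1/2$ and $\phi(r)\le\eta_k$, then $u_j\ge e^{-3B}r$ for all $j\le k$.*

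*(b) Suppose that $\Delta\zeta^t_j=-a_j\eta_j(t_j^N+v_j)$ for all $j$, with $N\ge1$ and $v_j\ge0$. Then $t_k\le C(1+S_k)^{-1/N}$. If $\sum_j\eta_jv_j<\infty$, then also $t_k\ge c(1+S_k)^{-1/N}$.*

*Proof.* (a) If $j\le k$ and $\zeta_j^u\le\operatorname{logit}r-B$, then $u_j\le r$, and so $\Delta\zeta^u_j\ge0$. Since $\zeta^u_0=0$, induction gives $\zeta_j^u\ge\operatorname{logit}r-2B$ for $j\le k$. Hence $\operatorname{logit}u_j\ge\operatorname{logit}r-3B$, which implies the claim.

(b) Since $\zeta_j^t\le0$, we have $ce^{\zeta_j^t}\le t_j\le Ce^{\zeta_j^t}$. Put $W_j:=e^{-N\zeta_j^t}$, so that $W_0=1$ and $c\le W_jt_j^N\le C$. On bounded intervals of $s\ge0$ we have $1+s\le e^s\le1+Cs$. Therefore

$$W_j+c\eta_j\le W_{j+1}\le(W_j+C\eta_j)\,e^{N\overline a\eta_jv_j}.$$

It follows that $W_k\ge1+cS_k$, and that $W_k\le C(1+S_k)$ when $\sum_j\eta_jv_j<\infty$. ∎

## 4 Convergence analysis

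We first treat a fixed number of iterations. We then optimize over schedules that must serve all $k$ at once.

### 4.1 Sharp bounds for a general schedule

Let $\theta\in(0,1]$ be the desired ratio between the feasibility and optimality tolerances. Define

$$\pi_j:=\min\{1,\eta_j/\theta\},\qquad T_k:=\sum_{j<k}\eta_j\pi_j,\qquad E_k(\theta):=\frac{1+T_k}{S_k},$$

and the *capped mean*

$$y_k^\theta:=\frac1{\Pi_k}\sum_{j<k}\lambda_j\pi_jy_j,\qquad \Pi_k:=\sum_{j<k}\lambda_j\pi_j .$$

For $\theta=1$, this is the familiar $\eta$-weighted mean.

**Proposition 4.** *For every instance, every run with $\alpha_j\equiv0$, and every $k\ge1$, the following hold.*

**(a) Feasibility:** $\operatorname{Gap}_F(y_k^\theta)\le(R+T_k)/\Pi_k$.

**(b) Optimality:** $\operatorname{Gap}_H(y_k^\theta)\le\bigl(R+\sum_{j<k}(\eta_j-\theta)_+\bigr)/(\theta\Pi_k)$.

*Proof.* Lemma 1 and monotonicity give, for $x\in X$,

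$$\lambda_j\langle F(x)+\eta_jH(x),y_j-x\rangle\le D(x,w_j)-D(x,x_{j+1}).\tag{4}$$

Here $w_j=x_j$, and $\lambda_j|\langle H(x),y_j-x\rangle|\le1$. Multiply (4) by $\pi_j$ and sum over $j<k$. Since $(\pi_j)$ is nonincreasing and $\pi_0\le1$, the right side sums to at most $R$. This proves (a).

For $x\in Q$ we have $\langle F(x),y_j-x\rangle\ge0$. Summing (4) therefore gives $\sum_{j<k}\lambda_j\eta_j\langle H(x),y_j-x\rangle\le R$. Part (b) follows from $\theta\pi_j=\eta_j-(\eta_j-\theta)_+$. ∎

Up to a constant factor, neither inertia nor instance-dependent averaging improves on the capped mean.

**Theorem 5.** *Let $n\ge8$. There are $c,C>0$, depending only on the fixed data, such that the following hold for every schedule, every $k\ge1$ and every $\theta\in(0,1]$.*

**(a) Upper bound:** *If $E_k(\theta)\le1/2$, then for every instance and every run with $\alpha_j\equiv0$,*

$$\max\{\operatorname{Gap}_H(y_k^\theta),\ \operatorname{Gap}_F(y_k^\theta)/\theta\}\le CE_k(\theta).$$

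**(b) Lower bound:** *There is an instance with affine $F$ and $H$ such that, for every run and every $z\in Y_k$,*

$$\max\{\operatorname{Gap}_H(z),\ \operatorname{Gap}_F(z)/\theta\}\ge c\min\{1,E_k(\theta)\}.$$

*Proof.* (a) We have $(\eta_j-\theta)_+\le\eta_j\pi_j$. Hence $\theta\Pi_k\ge\underline\lambda(S_k-T_k)\ge\underline\lambda S_k/2$, and Proposition 4 gives the claim with $C=2\max\{R,1\}/\underline\lambda$.

(b) Use coordinates $(u,t,v)\in[0,1]^3$ and write $\tilde u:=u-1/2$. For $\varepsilon\in[0,1]$, consider the monotone affine operators

$$f:=\theta\,(8\tilde u+t,\ -\tilde u,\ 0),\qquad h:=(-1-v,\ 1,\ \tilde u-\varepsilon).$$

The constants of Lemma 2 can be chosen independently of $\theta$ and $\varepsilon$. All constants in this proof therefore depend only on the fixed data.

Testing $g_f$ at $(1/2,1,0)$ gives $g_f\ge\theta\tilde u$. The point $(1/2,0,1)$ is a zero of $f$, so it lies in $Q_\square$. Testing $g_h$ there gives $g_h\ge-2\tilde u+t+\varepsilon(1-v)$. Thus

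$$g_h+2g_f/\theta\ge\varepsilon(1-v)\quad\text{on }[0,1]^3.\tag{5}$$

We will choose $\varepsilon$ so that $v_j$ stays away from $1$ for all $j\le k$. By Lemma 2,

$$\begin{aligned}
\Delta\zeta_j^u&=a_j\bigl[\eta_j(1+v_j)-\theta(8\tilde u_j+t_j)\bigr],\\
\Delta\zeta_j^t&=a_j[\theta\tilde u_j-\eta_j],\\
\Delta\zeta_j^v&=a_j\eta_j[\varepsilon-\tilde u_j].
\end{aligned}$$

Put $M:=B+\ln3$. Then $\zeta_j^u\ge M$ implies $\tilde u_j\ge1/4$, and $\zeta_j^u\le-M$ implies $\tilde u_j\le-1/4$.

*Step 1: the coordinate $t$ is negligible.* If $\zeta_j^u\le-M$, then $\Delta\zeta_j^u\ge0$. Hence $\zeta_j^u\ge-M-B$ for all $j$. Since $\Delta\zeta_j^u+8\Delta\zeta_j^t\le-6a_j\eta_j$, we obtain $8\zeta_j^t\le M+B-6\underline aS_j$. Thus $t_j\le Ce^{-cS_j}$. As $\eta_j\le1$, comparison with an integral gives

$$\sum_{j\ge0}a_j\eta_jt_j\le C.\tag{6}$$

*Step 2: the coordinate $\tilde u$ is positive on average.* We claim that

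$$\sum_{j<l}a_j\eta_j(\pi_j-8\tilde u_j)\le C\quad\text{for all }l.\tag{7}$$

Let $m$ be the first index with $\eta_m\le10\theta$, or $m=\infty$ if there is none.

For $j<m$, we have $\theta(8\tilde u_j+t_j)\le5\theta<\eta_j/2$, and hence $\zeta_j^u\ge\underline aS_j/2$. So the $j$th term of (7) is nonpositive unless $S_j<2M/\underline a$. These exceptional terms contribute at most $5\overline a(2M/\underline a+1)$.

For $j\ge m$, put $\psi_j:=\min\{\zeta_j^u,M+B\}$, so that $|\psi_j|\le M+B$. We have

$$\Delta\psi_j\ge a_j\theta(\pi_j-8\tilde u_j-t_j).\tag{8}$$

To see this, note first that $\Delta\zeta_j^u$ is at least the right side of (8). If $\zeta_j^u<M$, then $\Delta\psi_j=\Delta\zeta_j^u$. Otherwise the right side of (8) is nonpositive, and $\Delta\psi_j\ge\min\{0,\Delta\zeta_j^u\}$.

Multiply (8) by $\eta_j/\theta$, which is nonincreasing and at most $10$. For $l>m$, summation by parts gives

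$$\sum_{j=m}^{l-1}a_j\eta_j(\pi_j-8\tilde u_j-t_j)\le20(M+B).$$

Together with (6), this proves (7).

*Step 3: the coordinate $v$ stays away from $1$.* Take

$$\varepsilon:=\frac{\underline a}{8\overline a}\min\{1,E_k(\theta)\}.$$

Since $(\pi_j)$ is nonincreasing, $T_l/S_l\ge T_k/S_k$ for $1\le l\le k$. Therefore $E_k(\theta)S_l\le1+T_l$ for $l\le k$, and (7) yields

$$\zeta_l^v\le\overline a\varepsilon S_l-\frac{\underline a}8T_l+C\le\frac{\underline a}{8}+C .$$

Thus $1-v_l\ge c$ for all $l\le k$. This inequality passes to convex combinations, and the result follows from (3) and (5). ∎

*Remark 1.* For $\eta_j=\eta_0(j+1)^{-1/2}$, the best worst-case bound on the larger of the two gaps has order $E_k(1)\asymp k^{-1/2}\ln k$.

### 4.2 Attainable rates with diminishing regularization

**Definition 1.** Let $p,q>0$. A schedule *attains* $(p,q)$ if, for every instance, there are a run, points $\widehat y_k\in Y_k$ and a constant $K$ such that

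$$\operatorname{Gap}_F(\widehat y_k)\le Kk^{-p},\qquad \operatorname{Gap}_H(\widehat y_k)\le Kk^{-q}\qquad\text{for all }k\ge1.$$

It attains $(p,q)$ *uniformly* if $K$ can be chosen independently of the instance.

The instance in Theorem 5(b) depends on $k$, so it cannot exclude rates with instance-dependent constants. For that purpose, we place infinitely many scales in one instance.

**Proposition 6.** *Let $n\ge8$, suppose that a schedule attains $(p,q)$, and put $b:=\liminf_k\ln(1/\eta_k)/\ln k$. Then $p\le b\le1-q$, and*

$$p\le b-(2b-1)\min\Bigl\{b,\frac q{1-b}\Bigr\}.\tag{9}$$

*Proof.* First use the model $f=0$, $h(t)=t^N$ on $[0,1]$, with $N\ge1$. Here $g_h(t)\ge(t/2)^{N+1}$. By Lemma 3(b), $t\ge c(1+S_k)^{-1/N}$ on $AY_k$. Hence $1+S_k\ge ck^{qN/(N+1)}$. On the other hand, the definition of $b$ gives

$$1+S_k\le k^{(1-b)_++o(1)}.\tag{10}$$

Since $q>0$ and $N$ is arbitrary, $b\le1-q$.

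Next use $f(u)=u^N$, $h=-1$. Lemma 3(a) with $r=\eta_k^{1/N}/2$ gives $u\ge c\eta_k^{1/N}$ on $AY_k$. Since $g_f(u)\ge(u/2)^{N+1}$, we get $\eta_k\le Ck^{-pN/(N+1)}$. Thus $b\ge p$, and in particular $0<b<1$.

Suppose now that (9) fails. Then there is $\nu$ such that

$$0<\nu<\min\{b,\ q/(1-b)\},\qquad \nu(1-b)+(1-\nu)b<p .$$

Choose $\gamma\in(1-\nu,1)$ close to $1-\nu$, and then $\kappa\in(0,\nu)$ close to $\nu$, so that

$$\nu(1-b)+\gamma b<p,\qquad\gamma\kappa>\nu(1-\kappa).\tag{11}$$

*Step 1: the instance.* Choose integers $m_1<m_2<\cdots$ with $\eta_{m_i}=m_i^{-b+o(1)}$ and $\ln m_{i+1}/\ln m_i\to\infty$. Put

$$k_i:=\lceil m_i^{1/\gamma}\rceil,\qquad r_1:=1/2,\qquad r_{i+1}:=k_i^{-\nu(1-b)}.$$

We may take the $m_i$ so large that $2r_{i+1}\le r_i$ for all $i$. Then

$$r_i=k_i^{o(1)},\qquad\eta_{m_i}=k_i^{-\gamma b+o(1)},\qquad S_{m_i}\ge m_i\eta_{m_i}=k_i^{\gamma(1-b)+o(1)}.\tag{12}$$

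Define $\phi$ by $\phi(0)=0$, $\phi=\eta_{m_1}$ on $[1/2,1]$, and $\phi=\eta_{m_i}$ on $[2r_{i+1},r_i]$, with affine interpolation on each $[r_{i+1},2r_{i+1}]$. The slope on this last interval is at most $\eta_{m_i}/r_{i+1}$. This tends to zero, because $\gamma>1-b$ and $b>\nu$. Hence $\phi$ is nondecreasing and Lipschitz.

In coordinates $(u,t,v)$, take the model

$$f:=(\phi(u),0,0),\qquad h:=(-1-v,\ t^{1/\kappa}+v,\ u-t).$$

The operator $h$ is monotone, being the sum of a constant, a skew linear map and $(0,t^{1/\kappa},0)$. Test $g_h$ at $(0,0,1)\in Q_\square$ and $g_f$ at $(2r_{i+1},0,0)$. This gives

$$g_h\ge t-2u,\qquad g_f\ge\eta_{m_i}(u-2r_{i+1}).\tag{13}$$

*Step 2: the coordinate $t$ decays slowly.* Consider the run provided by Definition 1. Lemma 3(a) gives $u_j\ge cr_i$ for $j\le m_i$. For $m_i<k\le m_{i+1}$, it follows that

$$\sum_{j<k}\eta_ju_j\ge c\max\{r_iS_{m_i},\ r_{i+1}S_k\}\ge c\,(r_iS_{m_i})^\kappa r_{i+1}^{1-\kappa}\,S_k^{1-\kappa}.$$

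By (11) and (12), the coefficient of $S_k^{1-\kappa}$ tends to infinity with $i$.

The upper bound in Lemma 3(b), together with $1+S_j\ge S_{j+1}$, gives

$$\sum_{j<k}\eta_jt_j\le C\int_0^{S_k}s^{-\kappa}\,ds\le CS_k^{1-\kappa}.$$

Therefore $\zeta_k^v=-\sum_{j<k}a_j\eta_j(u_j-t_j)\le-S_k^{1-\kappa}$ for all large $k$, and so $\sum_k\eta_kv_k<\infty$. The lower bound in Lemma 3(b) now applies. With (10), it gives

$$t\ge k^{-\kappa(1-b)+o(1)}\quad\text{on }AY_k .$$

*Step 3: the contradiction.* Consider the point $(u,t,v)=A\widehat y_{k_i}$. Since $\kappa<\nu$, we have $t/r_{i+1}\to\infty$. Since $q>\nu(1-b)$, we have $g_h\le Ck_i^{-q}=o(r_{i+1})$. The first inequality in (13) thus forces $u\ge3r_{i+1}$ for large $i$. The second gives

$$g_f\ge\eta_{m_i}r_{i+1}=k_i^{-\gamma b-\nu(1-b)+o(1)}.$$

By (11), this contradicts $g_f\le Ck_i^{-p}$. ∎

We can now prove the main result.

**Theorem 7.** *Let $n\ge8$ and $p,q>0$, and let $p^*$ be given by (2).*

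*(a) If some schedule attains $(p,q)$, then $p\le p^*(q)$.*

*(b) Some schedule attains $(p,q)$ uniformly if and only if $p\le p^*(q)$ and $(p,q)\ne(1/2,1/2)$. In that case, capped means without inertia suffice.*

*Proof.* (a) Let $b$ be as in Proposition 6. Note that $1-2\sqrt q+2q=\frac12+2(\sqrt q-\frac12)^2$, so $p^*(q)\ge1/2$ for $q\le1/2$.

If $b\le1/2$, then $p\le\min\{1/2,1-q\}\le p^*(q)$. Suppose that $b>1/2$, so that $q<1/2$. If $q\ge b(1-b)$, then (9) gives $p\le2b(1-b)<1/2$. Otherwise $q<1/4$, and (9) gives

$$p\le1+2q-(1-b)-\frac q{1-b}\le1+2q-2\sqrt q .$$

(b) *Necessity.* By (a), it remains to exclude $(1/2,1/2)$. If this pair were attained uniformly, Theorem 5(b) with $\theta=1$ would give, for large $k$,

$$1+\sum_{j<k}\eta_j^2\le Ck^{-1/2}S_k\le C\Bigl(\sum_{j<k}\eta_j^2\Bigr)^{1/2}.$$

The outer inequality forces $\sum_j\eta_j^2<\infty$. Applying the Cauchy–Schwarz inequality to the tails then gives $S_k=o(\sqrt k)$, which contradicts the first inequality.

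*Sufficiency.* Uniform attainability is preserved when $p$ or $q$ decreases. It is therefore enough to attain $(p^*(q),q)$ for $q\in(0,1)\setminus\{1/2\}$. Take $\alpha_j\equiv0$ and $\widehat y_k=y_k^\theta$, where $\theta$ may depend on $k$. All constants below are independent of the instance, and Proposition 4 covers any finite set of initial values of $k$.

*Case $1/2<q<1$.* Take $\eta_j=(j+1)^{q-1}$ and $\theta=1$. Then $\Pi_k\ge ck^q$ and $T_k\le Ck^{2q-1}$. Proposition 4 gives the exponents $(1-q,q)$.

*Case $1/4\le q<1/2$.* Take

$$\eta_j=\frac1{\sqrt{j+1}\,\ln(j+3)},\qquad\theta=k^{q-1/2},\qquad m=\lceil k^{1-2q}\rceil .$$

For large $k$, we have $S_k\ge c\sqrt k/\ln k$ and

$$T_k\le S_m+\theta^{-1}\sum_{j\ge m}\eta_j^2\le Ck^{1/2-q}/\ln k .$$

Thus $E_k(\theta)\le Ck^{-q}$ and $\theta E_k(\theta)\le Ck^{-1/2}$. Theorem 5(a) gives the exponents $(1/2,q)$.

*Case $0<q<1/4$.* Put $b=1-\sqrt q>1/2$, and take $\eta_j=(j+1)^{-b}$, $\theta=k^{-b^2}$ and $m=\lceil k^b\rceil$. The same splitting gives

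$$T_k\le Cm^{1-b}+C\theta^{-1}m^{1-2b}\le Ck^{b(1-b)}.$$

Hence $E_k(\theta)\le Ck^{-(1-b)^2}=Ck^{-q}$. Theorem 5(a) gives the feasibility exponent $b^2+q=1-2\sqrt q+2q$. ∎

*Remark 2.* The loss arises because one schedule must serve every $k$. If $k$ is known in advance, take $\alpha_j\equiv0$, a constant $\eta$ and $\theta=\eta$. Proposition 4 then gives the usual bounds $\mathcal O(1/k+\eta)$ and $\mathcal O(1/(k\eta))$.

### 4.3 A stabilized variant

The loss disappears if the dual step moves toward $x_0$. This is the dual stabilization of Fang et al. (2020), with the regularization parameter in the role of their learning rate.

**Proposition 8.** *Under Assumption 1(a)–(b), replace the first update of Algorithm 1 by $w_k\propto x_k^{\beta_k}x_0^{1-\beta_k}$, where $\beta_k:=\eta_k/\eta_{k-1}$ and $\eta_{-1}:=\eta_0$. For every instance and $k\ge1$, the mean $\overline y_k:=\sum_{j<k}\lambda_jy_j/\sum_{j<k}\lambda_j$ satisfies*

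$$\operatorname{Gap}_F(\overline y_k)\le\frac{R\,(1+\ln(\eta_0/\eta_{k-1}))+S_k}{\underline\lambda k},\qquad\operatorname{Gap}_H(\overline y_k)\le\frac R{\underline\lambda k\eta_{k-1}}.$$

*Proof.* By Hölder's inequality, the coordinates of $x_j^{\beta_j}x_0^{1-\beta_j}$ sum to at most one. Hence $D(x,w_j)\le\beta_jD(x,x_j)+(1-\beta_j)R$. Insert this into (4). Summing and using $1-\beta_j\le\ln(1/\beta_j)$ gives the first bound. For $x\in Q$, drop the term containing $F$ and divide by $\eta_j$ before summing. The right side then telescopes to at most $R/\eta_{k-1}$. ∎

For $\eta_k=\eta_0(k+1)^{-b}$, this gives the exponents $(b,1-b)$ for every $b\in(0,1)$.

## 5 An example of nonconvergence

We return to Algorithm 1 and consider the output analyzed by Chen et al. (2026). In this section,

$$\eta_k=\eta_0(k+1)^{-b}\ \text{ with } 0<b<1,\qquad\lambda_k\equiv\lambda,\qquad\overline y_k=\frac1k\sum_{j<k}y_j .$$

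Write $\operatorname{dist}_{\rm TV}(z,X^*):=\min_{x\in X^*}\frac12\|z-x\|_1$ and $\Gamma(b):=b(1-b)^{(1-b)/b}$.

**Theorem 9.** *Let $n\ge16$, with the parameters above.*

**(a) Nonconvergence:** *There is an instance, with $H$ affine and $F$ the gradient of a $C^\infty$ convex function, on which every run with $\alpha_k\to0$ satisfies*

$$\limsup_k\operatorname{dist}_{\rm TV}(\overline y_k,X^*)\ge\Gamma(b),\qquad\limsup_k\operatorname{Gap}_H(\overline y_k)>0 .$$

**(b) Sharpness:** *If $\alpha_k\equiv0$, then $\limsup_k\operatorname{dist}_{\rm TV}(\overline y_k,X^*)\le\Gamma(b)$ on every instance.*

The construction uses widely separated scales to produce oscillation, a familiar device in counterexamples for regularization paths (see Bolte and Pauwels 2022).

*Proof of (a).* Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $i\ge1$, put $r_i:=2^{-i^2}$ and $\varepsilon_i:=2^{-2^i}$. Define

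$$\phi^+(u):=\sum_{i\text{ odd}}\varepsilon_i\chi(u/r_i),\qquad\phi^-(u):=\sum_{i\text{ even}}\varepsilon_i\chi(u/r_i).$$

These functions are nondecreasing, vanish at $0$, and are positive for $u>0$. They are $C^\infty$ because $\sum_i\varepsilon_ir_i^{-N}<\infty$ for every $N$.

Put $\rho:=(1-b)^{(1-b)/b}$, so that $\rho-\rho^{1/(1-b)}=\Gamma(b)$. In coordinates $(u^+,u^-,t,v)\in[0,1]^4$, take

$$f:=(\phi^+(u^+),\ \phi^-(u^-),\ 0,\ 0),\qquad h:=(t-2,\ -1-t,\ u^--u^+-v,\ t-\rho).$$

Here $f$ is the gradient of a convex function, and the linear part of $h$ is skew. We have $Q_\square=\{u^+=u^-=0\}$. Testing at $(0,0,\rho,1)$ gives

$$g_h\ge\rho-t-2u^+-2u^-.\tag{14}$$

In particular, every solution has $t\ge\rho$. Each coordinate of $Ax$ is $1$-Lipschitz for the total variation distance. By (3) and (14), it therefore suffices to prove

$$u_k^\pm\to0,\qquad\liminf_k\frac1k\sum_{j<k}t_j\le\rho^{1/(1-b)}.\tag{15}$$

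*Step 1: the coordinates $u^+$ and $u^-$ drop in turn.* For large $i$, let $m_i:=\max\{k\mid\eta_k\ge2\varepsilon_i\}$. Then $m_i\asymp\varepsilon_i^{-1/b}$, $m_{i+1}\asymp m_i^2$ and $r_i=m_i^{o(1)}$. Let $(u,\phi)$ stand for $(u^+,\phi^+)$ if $i$ is odd, and for $(u^-,\phi^-)$ if $i$ is even. We claim that, for some fixed integer $J$ and all large $i$,

$$u_k\ge cr_i\quad(k\le m_{i+2}),\qquad u_k\le Cr_i\quad(k\ge Jm_i).\tag{16}$$

The first two coordinates of $h$ lie in $[-2,-1]$, so

$$a_j(\eta_j-\phi(u_j))\le\Delta\zeta_j^u\le a_j(2\eta_j-\phi(u_j)).$$

Since $\phi(r_i)\le2\varepsilon_{i+2}$, Lemma 3(a) gives the lower bound in (16).

For the upper bound, choose $J$ with $(J/2)^b>6$. For large $i$ and $j\ge Jm_i/2$, we have $3\eta_j\le\varepsilon_i\le\phi(2r_i)$. For such $j$,

$$\zeta_j^u\ge\operatorname{logit}(2r_i)+B\quad\Longrightarrow\quad\Delta\zeta_j^u\le-\underline a\varepsilon_i/3 .$$

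Applied to one fixed $i$ of each parity, this shows that $\sup_j\zeta_j^u<\infty$. For all large $i$, it then shows that $\zeta_j^u$ falls below $\operatorname{logit}(2r_i)+B$ within $\mathcal O(i^2/\varepsilon_i)=o(m_i)$ steps after time $Jm_i/2$. Afterwards it stays below $\operatorname{logit}(2r_i)+2B$. This proves (16), and hence $u_k^\pm\to0$.

*Step 2: a long period with $t$ near $1$.* Let $i\to\infty$ through odd integers, and put $m:=m_{i+2}$. Then $m_{i+1}\asymp m^{1/2}$ and $m_{i+3}\asymp m^2$. Put $s_k:=\sum_{j<k}a_j\eta_j$. By the last statement of Lemma 2, $s_k/k^{1-b}$ has a positive limit. The remaining dual coordinates satisfy

$$\Delta\zeta_j^t=a_j\eta_j(u_j^+-u_j^-+v_j),\qquad\Delta\zeta_j^v=a_j\eta_j(\rho-t_j).$$

For $m^{3/4}\le k\le Jm$ and large $i$, (16) gives

$$\zeta_k^t\ge cr_is_{\min\{k,m\}}-s_{Jm_{i+1}}-Cr_{i+1}s_k\ge c'r_is_k\ge i .$$

Here we used $s_{\min\{k,m\}}\ge cs_k$, $s_{Jm_{i+1}}/s_k\le Cm^{-(1-b)/4}=o(r_i)$ and $r_{i+1}=o(r_i)$.

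Let $l$ be the first index $l\ge Jm$ for which $\zeta_l^t\le i$ or $l\ge m^{5/4}$. Then $t_k=1-o(1)$ uniformly for $m^{3/4}\le k<l$.

*Step 3: a comparable period with $t$ near $0$.* Fix $\beta\in(\rho^{1/(1-b)},1)$ and put $L:=\lfloor l/\beta\rfloor$. For large $i$, we have $l\le L\le m^{3/2}\le m_{i+3}$. Uniformly for $Jm\le k\le L$, Step 2 gives

$$\zeta_k^v\le\rho s_k-(1-o(1))s_{\min\{k,l\}}\le-(\beta^{1-b}-\rho-o(1))\,s_k .$$

Hence $v_k=o(r_{i+1})$ in this range. By (16), we also have $u_k^--u_k^+\ge cr_{i+1}-Cr_{i+2}$ there. Consequently, for large $i$,

$$\Delta\zeta_k^t\le-cr_{i+1}a_k\eta_k\qquad(Jm\le k\le L).\tag{17}$$

If $l\ge m^{5/4}$, then (17) gives $\zeta_l^t\le2s_{Jm}-cr_{i+1}(s_l-s_{Jm})<0$ for large $i$. So $\zeta_l^t\le i$ in both cases of the definition of $l$.

Fix $\delta>0$. For $(1+\delta)l\le k\le L$, inequality (17) yields $\zeta_k^t\le i-cr_{i+1}(s_k-s_l)$, which tends to $-\infty$ uniformly. Therefore

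$$\frac1L\sum_{j<L}t_j\le(1+\delta)\beta+o(1).$$

Letting $\delta\downarrow0$ and $\beta\downarrow\rho^{1/(1-b)}$ proves (15).

*Proof of (b).* By Proposition 4 with $\theta=1$, both gaps are nonpositive at every cluster point of $(y_k^1)$. Hence $\operatorname{dist}_{\rm TV}(y_k^1,X^*)\to0$. Since $\eta_j/S_k-1/k$ is nonincreasing in $j$ and sums to zero over $j<k$,

$$\frac12\|y_k^1-\overline y_k\|_1\le\frac12\sum_{j<k}\Bigl|\frac{\eta_j}{S_k}-\frac1k\Bigr|=\max_{m\le k}\Bigl(\frac{S_m}{S_k}-\frac mk\Bigr).$$

The right side tends to $\max_{0\le s\le1}(s^{1-b}-s)=\Gamma(b)$. ∎

*Remark 3.* Part (a) covers the parameters $\eta_k=0.1/\sqrt{k+1}$, $\alpha_k=0.5/\sqrt{k+1}$ and $\lambda=0.005$ used in the experiments of Chen et al. (2026). For these, the constant is $\Gamma(1/2)=1/4$. As $b\uparrow1$, it tends to $1$, the total variation diameter of the simplex.

## 6 Conclusions

The finite Bregman diameter cannot be dropped from the analysis of IneIREG-Bregman with diminishing regularization. For the KL divergence under Assumption 1, the best trade-off over all schedules, inertial rules and convex averages is the curve (2), and the usual ergodic mean need not approach the solution set. Capped averaging gives every uniformly attainable pair of exponents, while dual stabilization recovers the full line $p+q=1$. Our lower bounds do not cover schedules that are nonmonotone or adapted to the instance, and it remains open whether such schedules can cross the curve without stabilization.
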